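# What Is a Differentiable Model Worth? The Query Complexity of Backpropagating through Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-augmented actor-critic methods differentiate a short model rollout that ends in a learned Q-function. In this paper, we determine how many queries such derivatives can save over black-box access, for arbitrary adaptive algorithms. Consider Gaussian dynamics with $d$ action coordinates, Lipschitz constant $L>1/\gamma$, and $m$ directions that expand faster than the discount $\gamma$ contracts. Given a critic with value error $\delta$, estimating the policy gradient to an accuracy $\epsilon$ finer than the critic's own takes

$$\epsilon^{-2}\min\{d,\;m,\;(\delta/\epsilon)^{2/\alpha}\}^{\,1-\alpha},\qquad \alpha=\frac{\log(1/\gamma)}{\log L},$$

differentiable queries, against $d/\epsilon^2$ black-box queries. For $d\gtrsim\log(1/\epsilon)$, both rates are tight up to powers of $\log(1/\epsilon)$. Hence (i) when all directions expand and high accuracy is required, derivatives save a factor of only $d^{\alpha}$, (ii) the cost of improving on a critic depends on its value error and not on its gradient error, and (iii) a number of exact backpropagation steps logarithmic in the dimension always suffices.

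## 1 Introduction

A learned dynamics model can be sampled, and it can also be differentiated. Clavera et al. (2020) use the second option in model-augmented actor-critic (MAAC), which backpropagates through $H$ model steps and a terminal critic. Their motivation is that a sample reveals about one directional derivative, whereas a backward pass reveals all of them. This suggests a saving proportional to the dimension. Their analysis bounds the gradient error by the derivative errors of the model and the critic, with coefficients that can grow exponentially in $H$.

Such bounds describe one estimator. They leave open whether another algorithm could extract much more from the same Jacobians, for instance by branching its rollouts, searching for informative states, or taking finite differences of gradients. *How much can any algorithm gain from differentiating the model?*

In this work, we answer this question with upper and lower bounds that match up to logarithms. The upper bound clips the singular values of the forward Jacobian and recovers the clipped part from the transition noise, so that clipping adds no bias. The lower bound hides the policy gradient in a random polynomial of high degree. Expanding dynamics make this polynomial steep as a function of the action, while a single step of noise erases it from the value function. As a result, the critic is accurate but the Jacobians carry little information.

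The main contribution is the resulting complexity formula, Theorem 4.1. To our knowledge, it is the first to characterize the value of model derivatives jointly in the expansion of the dynamics, the dimension, and the quality of the critic. We also show that the lower bound holds for improving the policy, whether or not a gradient is estimated on the way.

## 2 Related Work

**Backpropagation through Models.** Pathwise policy gradients through learned models were used by Heess et al. (2015), and with a terminal critic by Clavera et al. (2020). The closest analysis is that of Zhang et al. (2023). They give bias and variance bounds that are exponential in the horizon, and optimize the horizon when the Lipschitz constants are at most one. Zhang and Zou (2026) also bound the exponential amplification of the critic's gradient error. We treat the expanding case and optimize over all algorithms.

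**Policy Gradient Estimation.** Parmas et al. (2018) and Metz et al. (2021) documented the explosion of pathwise gradients. Parmas et al. (2018) and Suh et al. (2022) combine them with score-function gradients, whose variance bound is linear in the dimension. Moving part of a path perturbation onto the noise goes back to Bismut (1984), and Hairer and Mattingly (2006) do so for the unstable modes only. Our estimator is a matrix-valued form of the path-kernel formula of Ni (2025), which uses scalar damping. What we add is the choice of damping and the proof that it is optimal. The exponent $\alpha$ appears in Wang et al. (2023) as the Hölder exponent of noiseless value functions.

**Query Lower Bounds.** Paczolay et al. (2026) prove lower bounds for policy optimization from rewards and policy scores, without model derivatives. Kornowski and Shamir (2021) limit the smoothness that efficient smoothing procedures can attain. Our construction draws on the use of squared kernels in numerical integration (Vybíral, 2020) and on planted matrices under matrix-vector queries (Simchowitz et al., 2018). Xia and Yuan (2026) likewise put a signal and a Gaussian field in one feature space, for zeroth-order optimization.

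## 3 Background

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. We fix $\gamma\in(0,1)$ and $L>1/\gamma$, so that $\alpha\in(0,1)$ and $\gamma=L^{-\alpha}$. Positive constants $c,C$ depend only on $\gamma$ and $L$, and may change from line to line.

### 3.1 Reinforcement Learning

Actions lie in $\mathbb R^d$, and states lie in a Euclidean space of any dimension. The policy and the model are Gaussian:

$$a_t=\mu_\theta(s_t)+\eta_t,\qquad s_{t+1}=f(s_t,a_t)+\xi_{t+1},$$

with independent standard normal noises. The return is $J(\theta)=\mathbb E\sum_{t\ge0}\gamma^tr(s_t,a_t)$. At the current parameter $\theta$, the Q-function is $Q$, the critic is $\hat Q$, and the closed-loop Jacobian is $A=\partial_sf+\partial_af\,\partial_s\mu_\theta$. We take the model to be exact, so the lower bounds owe nothing to model error.

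**Instances.** Fix an integer $m\ge1$ and $\delta,\epsilon_Q\in(0,1]$, and let $B=L/(1-\gamma)$. An instance is *admissible* if $\mu,f,r,\hat Q$ are continuously differentiable and the following hold.

- **(A1)** Everywhere, $\|\partial_\theta\mu\|,\|\partial_s\mu\|\le1$ and $\|\nabla f\|,\|A\|\le L$. At most $m$ singular values of $\gamma A$ exceed $1$.
- **(A2)** Everywhere, $|r|,|\nabla r|\le1$ and $|\hat Q|,|\nabla\hat Q|\le B$.
- **(A3)** At every time $t$ under the current policy,
$$\mathbb E\,|(\hat Q-Q)(s_t,a_t)|^2\le\delta^2,\qquad \mathbb E\,|\nabla(\hat Q-Q)(s_t,a_t)|^2\le\epsilon_Q^2 .$$

**Queries.** An algorithm knows the policy, the initial distribution, and the parameters above. A *black-box query* at any pair $(s,a)$ returns the exact values of $f$, $r$ and $\hat Q$. A *differentiable query* also returns all their first derivatives. Algorithms may be randomized and adaptive, and computation is free.

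Let $N_0(\epsilon)$ and $N_1(\epsilon)$ be the smallest budgets of black-box and differentiable queries, respectively, with which some algorithm returns $\hat g$ satisfying $|\hat g-\nabla J(\theta)|\le\epsilon$ with probability at least $2/3$ on every admissible instance.

### 3.2 Monte-Carlo Gradient Estimators

For a standard normal vector $Z$ and a bounded Lipschitz function $\varphi$, integration by parts gives

$$\mathbb E\nabla\varphi(Z)=\mathbb E[Z\varphi(Z)].\tag{1}$$

The two sides are the pathwise and score-function estimators. By Cauchy–Schwarz, their norm is at most $\|\varphi\|_2=(\mathbb E\varphi(Z)^2)^{1/2}$. Applied to the transition noise, this gives $|\nabla Q|\le1+\gamma L/(1-\gamma)\le B$. Thus the true Q-function obeys the bounds imposed on the critic in (A2). The policy gradient theorem (Sutton et al., 1999) reads

$$\nabla J(\theta)=\sum_{t\ge0}\gamma^t\,\mathbb E\big[\partial_\theta\mu_\theta(s_t)^\top\eta_t\,Q(s_t,a_t)\big].\tag{2}$$

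We also use the noise operator $U_\rho\varphi(x)=\mathbb E\varphi(\rho x+\sqrt{1-\rho^2}Z)$, for $0\le\rho<1$. If $\varphi_l$ is the degree-$l$ Hermite component of $\varphi$, then

$$\|U_\rho\varphi\|_2^2=\sum_l\rho^{2l}\|\varphi_l\|_2^2,\qquad \|\nabla U_\rho\varphi\|_2^2=\sum_l l\rho^{2l}\|\varphi_l\|_2^2.\tag{3}$$

We define the norm $[\varphi]_\rho\le\|\varphi\|_2$ by $[\varphi]_\rho^2=\sum_l\rho^l\|\varphi_l\|_2^2=\mathbb E[\varphi(Z)\varphi(Z')]$, where $Z,Z'$ are standard normal vectors with cross-covariance $\rho I$.

## 4 Policy Gradient from the Fewest Queries

We first present the estimator, then show that no algorithm does substantially better, and finally give the full procedure.

### 4.1 Clipped Pathwise Derivative

Draw a time $K\ge0$ with $\Pr(K=t)=(1-\gamma)\gamma^t$, roll out to time $K+H$, and relabel time $K$ as $0$. The MAAC objective is the expectation of $\sum_{t=0}^H\gamma^tR_t$, where $R_t=r(s_t,a_t)$ for $t<H$ and $R_H=\hat Q(s_H,a_H)$. We differentiate it with respect to $a_0$. The random time accounts for the other actions. Total derivatives are taken with the later noises held fixed.

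Let $\operatorname{clip}$ replace each singular value of a matrix by the minimum of that value and $L$. With $A_i=A(s_i,a_i)$, define

$$\tilde V_1=\gamma\,\partial_af(s_0,a_0),\qquad V_i=\operatorname{clip}(\tilde V_i),\qquad X_i=\tilde V_i-V_i,\qquad \tilde V_{i+1}=\gamma A_iV_i.\tag{4}$$

Note that $X_1=0$. Given a window $0\le h\le H$, each $R_t$ is backpropagated exactly for at most $h$ steps, and then meets the clipped forward Jacobian. Precisely, $g_0=\partial R_0/\partial a_0$, and for $t\ge1$ and $j=\max\{1,t-h\}$,

$$g_t=\gamma^{t-j}V_j^\top\frac{dR_t}{ds_j}+R_t\sum_{i=1}^{j}\gamma^{t-i}X_i^\top\xi_i,\qquad \hat g=\frac{\partial_\theta\mu_\theta(s_0)^\top}{1-\gamma}\sum_{t=0}^Hg_t.\tag{5}$$

For $h=H$, this is ordinary backpropagation through the MAAC objective.

**Lemma 4.1 (Gradient Error).** *On every admissible instance,*

$$|\mathbb E\hat g-\nabla J|\le\frac{\gamma^H\delta}{1-\gamma},\qquad \mathbb E|\hat g|^2\le C(H+1)^2\gamma^{2h}\big(L^{2h}+\mathbf 1_{h<H}\min\{d,m\}\big).$$

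*For $H=0$, the bias is also at most $\epsilon_Q/(1-\gamma)$.*

*Proof.* See Appendix A.1.

The horizon $H$ controls the bias. The window $h$ trades the growth of the exact derivative against the discounted cost of the noise correction. The two balance at $L^{2h}=\min\{d,m\}$, where each equals $\min\{d,m\}^{1-\alpha}$.

### 4.2 Optimal Query Complexity

To show that this balance cannot be improved, we need a function that is nearly linear after slight smoothing, but whose exact values and gradients conceal the slope.

**Lemma 4.2 (Hidden Direction).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\sigma\ge\sqrt2$ and $0<\nu\le c_0$. Put $\lambda=\log(\sigma/\nu)$ and $\rho=\sqrt{1-\sigma^{-2}}$, and let $p\ge C_0\lambda$ be an integer. There exist $\kappa\in[\frac14,\frac12]$, a random vector $u\in\mathbb R^p$, a random smooth function $\Phi:\mathbb R^p\to\mathbb R$, and an event $\mathcal G$ of probability at least $9/10$ on which, with $F=\sin\Phi$:*

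1. *$\nu/2\le|u|\le2\nu$, and $\Phi$ is $\sigma$-Lipschitz;*
2. *$[F-\kappa\langle u,\cdot\rangle]_\rho\le\nu/1000$;*
3. *$\|U_\rho F\|_2\le3\nu$ and $\|\nabla U_\rho F\|_2\le3\nu$.*

*Let $\Delta=p$ for queries that return $\Phi(x)$, and $\Delta=\min\{p,\sigma^2\}$ for queries that also return $\nabla\Phi(x)$. If an algorithm makes at most $c_0\Delta/(\nu\lambda)^2$ queries and outputs $v$ with $|v|\le1$, then*

$$\Pr\big(\mathcal G\text{ and }\langle v,u\rangle\ge|u|/20\big)\le1/10 .$$

*Proof.* See Appendix A.2.

We place $\Phi$ inside the model, after $T$ expanding linear steps. These steps permit $\sigma\approx L^T$ and discount the signal by $\gamma^T$. Optimizing over $T$ gives our main result.

**Theorem 4.1 (Query Complexity).** *Let $\ell=\log(1/\epsilon)$ and $D=\min\{d,m,(\delta/\epsilon)^{2/\alpha}\}$. If $\epsilon\le c\min\{\delta,\epsilon_Q\}$ and $d\ge C\ell$, then*

$$c\,\frac{D^{1-\alpha}}{\epsilon^2\ell^4}\le N_1(\epsilon)\le C\,\frac{D^{1-\alpha}\ell^3}{\epsilon^2},\qquad\qquad c\,\frac{d}{\epsilon^2\ell^2}\le N_0(\epsilon)\le C\,\frac{d\,\ell}{\epsilon^2}.$$

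*Proof.* See Appendix A.3.

### 4.3 Algorithm

The upper bound on $N_1$ is attained by the following procedure. It uses only independent on-policy rollouts, so adaptivity and arbitrary resets gain at most logarithmic factors in the worst case.

> **Algorithm 1: Clipped backpropagation through paths**
>
> 1. Let $H$ be the least nonnegative integer with $\gamma^H\delta\le(1-\gamma)\epsilon/2$.
> 2. Let $h=\min\big\{H,\ \lfloor\log\min\{d,m\}/(2\log L)\rfloor\big\}$.
> 3. Repeat $\lceil C\ell^2D^{1-\alpha}/\epsilon^2\rceil$ times: draw $K$, roll out to time $K+H$, and compute $\hat g$ from (4) and (5).
> 4. Return the average.

## 5 Results

We use Theorem 4.1 to address four questions: 1) How does a differentiable model compare with a black box? 2) Which error of the critic matters? 3) How far should one backpropagate? 4) Can the policy be improved more cheaply without a gradient? Comparisons are worst-case and ignore powers of $\ell$.

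### 5.1 Comparison Against Black-Box Models

When $m$ is bounded, derivatives save the full factor $d$, even though the pathwise derivative itself may explode. When $m\ge d$ and $\epsilon\le\delta d^{-\alpha/2}$, they save a factor $d^\alpha$. For example, $\gamma=0.99$ and $L=1.1$ give $\alpha\approx0.11$.

Many methods differentiate the critic while treating the model as a black box. For a critic of fixed quality, this does not close the gap.

**Corollary 5.1 (Free Reward and Critic).** *Let $\beta=\min\{\delta,\epsilon_Q\}$, $\epsilon\le c\beta$ and $d\ge C\ell$. Suppose that $r$ and $\hat Q$ are known in closed form, and that the critic's error bounds hold at every point. Estimating $\nabla J$ to accuracy $\epsilon$ still takes at least*

$$c\,\frac{\beta^2d}{\epsilon^2\ell^2}\ \text{ black-box queries},\qquad\text{or}\qquad c\,\frac{\beta^2\min\{d,m,(\beta/\epsilon)^{2/\alpha}\}^{1-\alpha}}{\epsilon^2\ell^4}\ \text{ differentiable queries.}$$

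*Proof.* See Appendix A.4.

### 5.2 Critic Error

If $2\epsilon_Q/(1-\gamma)\le\epsilon\le1$, Lemma 4.1 with $H=0$ gives $N_1(\epsilon)\le C/\epsilon^2$. Once $\epsilon$ is a constant factor below both $\epsilon_Q$ and $\delta$, the cost is $D^{1-\alpha}/\epsilon^2$, in which $\epsilon_Q$ does not appear. The cost can therefore jump by $d^{1-\alpha}$ when the accuracy changes by a constant factor.

This refines the emphasis of Clavera et al. (2020) on derivative accuracy. A small gradient error makes the critic usable on its own, but the value error sets the price of doing better.

### 5.3 Backpropagation Horizon

If $(\delta/\epsilon)^{2/\alpha}\le\min\{d,m\}$, Lemma 4.1 with $h=H$ already attains the rate. Ordinary backpropagation through the MAAC objective is then optimal among all algorithms, and its exponential cost $(\gamma L)^{2H}/\epsilon^2$ is unavoidable. At higher accuracy the rollout keeps growing, while the exact window stays at about $\log\min\{d,m\}/(2\log L)$ steps.

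### 5.4 Policy Improvement

**Corollary 5.2 (Policy Improvement).** *Under the conditions of Theorem 4.1, consider an algorithm that uses fewer queries than the corresponding lower bound and outputs $\hat\theta$ with $|\hat\theta-\theta|\le1$. There is an admissible instance on which $I^*=\max_{|\theta'-\theta|\le1}J(\theta')-J(\theta)\ge3\epsilon$, yet $J(\hat\theta)-J(\theta)<I^*/10$ with probability at least $8/9$.*

*Proof.* See Appendix A.4.

## 6 Conclusion

We determined, up to logarithms, the number of queries needed to obtain a policy gradient from a differentiable model and an imperfect critic. The answer depends on the number of expanding directions, on the ratio of the discount rate to the expansion rate, and on the critic's value error. Our analysis assumes unit isotropic noise, counts queries rather than arithmetic, and does not optimize the constants in $\gamma$ and $L$. It would be interesting to find the complexity for a prescribed profile of singular values.

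## A Appendix

### A.1 Proof of Lemma 4.1

**Bias.** Fix $t\ge1$ and write $b_i=dR_t/ds_i$ for $1\le i\le t$. Then $b_i=A_i^\top b_{i+1}$ for $i<t$, and $b_i$ is also the gradient of $R_t$ in $\xi_i$. The matrix $X_i$ is determined before $\xi_i$ is drawn, so (1) gives

$$\mathbb E[\tilde V_i^\top b_i]=\mathbb E[V_i^\top b_i]+\mathbb E[R_tX_i^\top\xi_i].$$

Moreover, $\gamma^t\,dR_t/da_0=\gamma^{t-1}\tilde V_1^\top b_1$, and $\gamma V_i^\top b_i=\tilde V_{i+1}^\top b_{i+1}$ for $i<t$. Iterating up to $i=j$, and then applying (1) to $\eta_0$, we obtain

$$\mathbb E[g_t\mid s_0]=\gamma^t\,\mathbb E[dR_t/da_0\mid s_0]=\gamma^t\,\mathbb E[\eta_0R_t\mid s_0].$$

Here we used that each identity also holds conditionally on $s_0$. The same formula holds for $t=0$. Hence $\hat g$ has the same mean as

$$\hat g_{\rm sf}=\frac{\partial_\theta\mu_\theta(s_0)^\top\eta_0}{1-\gamma}\sum_{t=0}^H\gamma^tR_t.\tag{6}$$

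If $\hat Q$ is replaced by $Q$, the sum in (6) has conditional mean $Q(s_0,a_0)$ given $(s_0,a_0)$. By (2) and the law of $K$, the mean of (6) is then $\nabla J$. The bias therefore equals

$$\frac{\gamma^H}{1-\gamma}\,\mathbb E\big[\partial_\theta\mu_\theta(s_0)^\top\eta_0\,(\hat Q-Q)(s_H,a_H)\big].$$

For every unit vector $v$, we have $\mathbb E\langle v,\partial_\theta\mu^\top\eta_0\rangle^2\le1$. Cauchy–Schwarz and (A3) give the first bound. For $H=0$, identity (1) replaces $\eta_0(\hat Q-Q)$ by $\nabla_a(\hat Q-Q)$, which gives the bound in $\epsilon_Q$.

**Second moment.** We have $|g_0|\le B$, $\|V_j\|\le L$ and $|b_j|\le\sqrt2BL^{t-j}$. Since $t-j\le h$ and $\gamma L>1$, the first term of $g_t$ has norm at most $C(\gamma L)^h$.

By (A1), the $(m+1)$-st singular value of $\gamma A_iV_i$ is at most $\|V_i\|\le L$. Thus every $X_i$ has rank at most $\min\{d,m\}$ and norm at most $L^2$, so that

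$$\mathbb E|X_i^\top\xi_i|^2=\mathbb E\|X_i\|_F^2\le L^4\min\{d,m\}.$$

The second term of $g_t$ vanishes if $j=1$. Otherwise $h<H$ and $t-i\ge h$ throughout the sum. Its root mean square is then at most $BL^2\gamma^h\sqrt{\min\{d,m\}}/(1-\gamma)$. Minkowski's inequality over $t$ finishes the proof. ∎

### A.2 Proof of Lemma 4.2

All constants in this subsection are absolute. We use three standard facts.

- *Dudley (1967).* For a standard Gaussian vector $W$ and a bounded set $\Psi$ with covering numbers $\mathcal N(t)$, we have $\mathbb E\sup_{\psi\in\Psi}\langle W,\psi\rangle\le C\int_0^{\operatorname{diam}\Psi}\sqrt{\log\mathcal N(t)}\,dt$.
- *Gebelein (1941).* For jointly Gaussian scalars $G,G'$, square-integrable functions of them satisfy $|\operatorname{Cov}(\varphi(G),\chi(G'))|\le|\operatorname{Corr}(G,G')|\sqrt{\operatorname{Var}\varphi(G)\operatorname{Var}\chi(G')}$.
- *Chernoff bounds.* The events $\chi_p^2>2p$ and $\chi_p^2<p/2$ each have probability at most $e^{-p/16}$.

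**Construction.** Take $c_0\le1/e$, so that $\lambda\ge1$. Let $k=\lceil90\sigma^2\lambda\rceil$ and $\tau=c_1/\lambda$, where $c_1\le1$ is fixed below. Define

$$w(x)=\frac{(1,\;x/\sqrt p)}{\sqrt{1+|x|^2/p}}\in\mathbb R^{p+1},\qquad \phi(x)=w(x)^{\otimes k}.$$

Let $e_0,\dots,e_p$ be the standard basis. For $j=1,\dots,p$, set

$$\Gamma_j=\frac1k\sum_{i=1}^k(e_0e_j^\top)^{(i)},$$

where the superscript means that the matrix acts on the $i$-th tensor factor. Draw $u\sim\mathcal N(0,\nu^2I/p)$ and, independently, a square matrix $W$ on the tensor space with independent standard normal entries. Put

$$M=\sqrt p\sum_ju_j\Gamma_j+\tau W,\qquad \Phi(x)=\langle\phi(x),M\phi(x)\rangle=S(x)+G(x),$$

where

$$S(x)=\frac{\langle u,x\rangle}{1+|x|^2/p},\qquad G(x)=\tau\langle W,w(x)^{\otimes2k}\rangle .$$

Each $G(x)$ has variance $\tau^2$. The correlation of $G(x)$ and $G(x')$ is $q^{2k}$, with $q=\langle w(x),w(x')\rangle$.

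**Lipschitz constant.** We have

$$\nabla S(x)=\frac1{1+|x|^2/p}\Big(I-\frac{2xx^\top}{p+|x|^2}\Big)u,$$

so $|\nabla S|\le|u|$. The derivative of $w$ along a unit vector is orthogonal to $w$ and has norm at most $p^{-1/2}$. Hence $\operatorname{Lip}G\le\tau p^{-1/2}\sup\langle W,\psi(w,v)\rangle$, where the supremum is over orthonormal pairs in $\mathbb R^{p+1}$ and

$$\psi(w,v)=\sum_{i=1}^{2k}w^{\otimes(i-1)}\otimes v\otimes w^{\otimes(2k-i)}.$$

The summands are orthonormal, so $|\psi|=\sqrt{2k}$. Also, $|\psi(w,v)-\psi(w',v')|\le4k^2\max\{|w-w'|,|v-v'|\}$. For $t\le2\sqrt{2k}$, the covering numbers are therefore at most $(Ck^2/t)^{2p+2}$. Since $\log(2k)\le C\lambda$, Dudley's bound yields

$$\mathbb E\operatorname{Lip}G\le C\tau\sqrt{k\log(2k)}\le Cc_1\sigma .$$

By Markov's inequality, we can fix $c_1$ so that $\operatorname{Lip}G\le\sigma/2$ with probability at least $0.99$. The constants $c_0,C_0$ are chosen after $c_1$.

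**Smoothing.** Write $F=e^{-\tau^2/2}\sin S+\zeta$. Given $u$, each $\zeta(x)$ is a centered function of $G(x)$ with variance at most one. By Gebelein's inequality,

$$\mathbb E[\zeta]_\rho^2\le\mathbb E\,q(Z,Z')^{2k},$$

where $Z,Z'$ have cross-covariance $\rho I$. Outside an event of probability $3e^{-p/16}$, we have $|Z|^2,|Z'|^2\le2p$ and $|Z-Z'|^2\ge(1-\rho)p$. In Lagrange's identity, keep only the minors that involve coordinate $0$. This gives

$$1-q^2\ge\frac{|Z-Z'|^2/p}{(1+|Z|^2/p)(1+|Z'|^2/p)}\ge\frac{1-\rho}9\ge\frac1{18\sigma^2}.$$

For $C_0\ge80$, we conclude that

$$\mathbb E[\zeta]_\rho^2\le e^{-k/(18\sigma^2)}+3e^{-p/16}\le4(\nu/\sigma)^5 .$$

Let $\mathcal G$ be the event that $\nu/2\le|u|\le2\nu$, $\operatorname{Lip}G\le\sigma/2$, and $[\zeta]_\rho\le\nu^2/\sigma$. Its complement has probability at most $2e^{-p/16}+0.01+4\nu$, which is below $1/10$ for small $c_0$ and large $C_0$. On $\mathcal G$, property 1 holds because $2\nu\le\sigma/2$.

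For property 2, let $\kappa=e^{-\tau^2/2}/2$. The inequalities $|\sin S-S|\le|S|^3/6$ and $|S(x)|\le|\langle u,x\rangle|$ give $\|\sin S-S\|_2\le|u|^3$. Next,

$$\big|S(x)-\tfrac12\langle u,x\rangle\big|\le\tfrac12|\langle u,x\rangle|\,\big|1-|x|^2/p\big|,$$

and the right side has $L^2$ norm at most $C|u|/\sqrt p$ by Hölder's inequality. Therefore, for small $c_0$ and large $C_0$,

$$[F-\kappa\langle u,\cdot\rangle]_\rho\le8\nu^3+C\nu/\sqrt p+\nu^2\le\nu/1000 .$$

For property 3, note that $l\rho^l\le1/(1-\rho)\le2\sigma^2$. By (3),

$$\|U_\rho\zeta\|_2\le[\zeta]_\rho\le\nu^2,\qquad \|\nabla U_\rho\zeta\|_2\le\sqrt2\sigma[\zeta]_\rho\le\sqrt2\nu^2 .$$

Both $\|U_\rho\sin S\|_2$ and $\|\nabla U_\rho\sin S\|_2$ are at most $|u|\le2\nu$, and property 3 follows.

**Two operator inequalities.** Since $\sum_{j\ge1}e_je_j^\top\preceq I$, convexity gives, for every tensor $z$,

$$\sum_j|\Gamma_jz|^2\le\frac1k\sum_{i,j}\big|(e_0e_j^\top)^{(i)}z\big|^2\le|z|^2 .$$

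Operators on different tensor factors commute, so

$$\sum_j(\Gamma_j\Gamma_j^\top-\Gamma_j^\top\Gamma_j)=\frac1{k^2}\sum_{i=1}^k\Big(p\,e_0e_0^\top-\sum_{j\ge1}e_je_j^\top\Big)^{(i)}\preceq\frac pkI .$$

Together, these give

$$\sum_j\Gamma_j^\top\Gamma_j\preceq I,\qquad \sum_j\Gamma_j\Gamma_j^\top\preceq\Big(1+\frac pk\Big)I.\tag{7}$$

**Information in $n$ queries.** We may condition on the algorithm's random seed and strengthen its oracle. A value query now returns the whole vector $M\phi(x)$. A gradient query returns both $M\phi(x)$ and $M^\top\phi(x)$, which determine $\Phi(x)$ and $\nabla\Phi(x)$.

Let $\Pi$ be the orthogonal projection onto the span of the queried vectors $\phi(x)$. Its rank is at most $n$. The answers are equivalent to $\mathcal PM$, where

$$\mathcal PM=M\Pi\quad\text{(values)},\qquad \mathcal PM=M\Pi+\Pi M(I-\Pi)\quad\text{(gradients)}.$$

In both cases, $\mathcal P$ is an orthogonal projection for the Frobenius inner product. By (7), $\sum_j\|\mathcal P\Gamma_j\|_F^2$ is at most $n$ in the first case and at most $n(2+p/k)$ in the second. Since $k\ge\sigma^2$, both cases satisfy

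$$\sum_j\|\mathcal P\Gamma_j\|_F^2\le3np/\Delta.\tag{8}$$

Given the past answers, the next answer is a fixed linear function of the Gaussian pair $(u,W)$. By induction on the queries, the posterior is the same as if the realized query points had been fixed in advance. For fixed points, $\mathcal PW$ is standard Gaussian on the range of $\mathcal P$. Thus the posterior of $u$ is Gaussian, with some mean $\bar u$ and covariance

$$\Sigma=\Big(\frac p{\nu^2}I+\mathcal I\Big)^{-1},\qquad \mathcal I_{ij}=\frac p{\tau^2}\langle\mathcal P\Gamma_i,\mathcal P\Gamma_j\rangle_F .$$

We have $\frac{\nu^2}pI-\frac{\nu^4}{p^2}\mathcal I\preceq\Sigma\preceq\frac{\nu^2}pI$. The law of total variance, (8), and $n\le c_0\Delta/(\nu\lambda)^2$ now give

$$\mathbb E|\bar u|^2=\nu^2-\mathbb E\operatorname{tr}\Sigma\le\frac{3n\nu^4}{\tau^2\Delta}\le\frac{3c_0}{c_1^2}\nu^2 .$$

The output $v$ is a function of the answers, so $\mathbb E\langle v,u\rangle^2\le\mathbb E|\bar u|^2+\nu^2/p$. The event in the lemma implies $\langle v,u\rangle\ge\nu/40$. Its probability is therefore at most $1600(3c_0/c_1^2+1/p)$, which is below $1/10$ for small $c_0$ and large $C_0$. ∎

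### A.3 Proof of Theorem 4.1

**Upper bounds.** In Algorithm 1, the bias is at most $\epsilon/2$ and $H\le C\ell$. Also, $L^{2H}=\gamma^{-2H/\alpha}\le C(\delta/\epsilon)^{2/\alpha}$, so $L^{2h}\le CD$. If $h<H$, then $\min\{d,m\}\le L^{2h+2}$. Lemma 4.1 thus gives

$$\mathbb E|\hat g|^2\le C\ell^2(L^{2h})^{1-\alpha}\le C\ell^2D^{1-\alpha}.$$

By Chebyshev's inequality, the average is within $\epsilon/2$ of its mean with probability at least $9/10$. A rollout costs $K+H+1$ queries, which is at most $C\ell$ in expectation. Stopping at ten times the expected total cost adds at most $1/10$ to the failure probability. This proves the upper bound on $N_1$.

For $N_0$, apply the same argument to (6). That estimator needs no derivatives of $f$, $r$ or $\hat Q$, and its second moment is at most $Cd$.

**The hard instances.** Choose integers $T\ge1$ and $p\le d$ with $p(T-1)\le m$. Let $\sigma_j^2=\sum_{i=0}^jL^{2i}$ and $\sigma=\sigma_T$. Take $(u,\Phi)$ from Lemma 4.2, with $\nu$ specified below.

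The state is $(x_1,\dots,x_T,y)\in\mathbb R^{pT}\times\mathbb R$, and $x_0$ denotes the first $p$ coordinates of the action. Write $z_j=x_j/\sigma_j$. The policy mean is $\mu_\theta\equiv\theta\in\mathbb R^d$, and the current parameter is $0$. Set

$$f(s,a)=\big(Lx_0,\dots,Lx_{T-1},\Phi(z_T)\big),\qquad r=\sin y,\qquad \hat Q=\sin y+\gamma e^{-1/2}F(z_T).$$

Initially, $y=0$ and $z_1,\dots,z_T$ are independent standard normal vectors. Because $\sigma_j^2=L^2\sigma_{j-1}^2+1$, every $z_j$ is standard normal at all times under the current policy. One query to this instance can be answered with one query of the same kind to $\Phi$.

**Admissibility on $\mathcal G$.** The output blocks of $f$ depend on disjoint input blocks, and the last output is $1$-Lipschitz. Hence $\|\nabla f\|\le L$. The matrix $A=\partial_sf$ has $p(T-1)$ singular values equal to $L$, and the others are at most $1$. This proves (A1). Condition (A2) follows from $1+\gamma\le B$.

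For $1\le i\le T$, put $\rho_i=L^i\sigma_{T-i}/\sigma$. Then $\rho_i^2=1-\sigma_{i-1}^2/\sigma^2\le\rho^2$. Given $(s,a)$, the value of $z_T$ after $i$ steps has law $\mathcal N(\rho_iz_{T-i},(1-\rho_i^2)I)$. After more than $T$ steps, it is standard normal. Since $\mathbb E\sin(t+\xi)=e^{-1/2}\sin t$,

$$Q-\hat Q=e^{-1/2}\Big(\sum_{i=1}^T\gamma^{i+1}U_{\rho_i}F(z_{T-i})+\frac{\gamma^{T+2}}{1-\gamma}\,U_0F\Big).$$

Both norms in (3) are nondecreasing in $\rho$. By property 3 and $\sigma_j\ge L^j$, the root mean square errors of the critic in value and in gradient are at most, respectively,

$$\frac{3\nu}{1-\gamma}\qquad\text{and}\qquad 3\nu\sum_{i=1}^T\frac{\gamma^{i+1}}{\sigma_{T-i}}\le3\nu\gamma^T\sum_{j\ge0}(\gamma L)^{-j}=C\gamma^T\nu.\tag{9}$$

**The return.** Under a parameter $\theta$, the law of $z_T$ is unchanged before time $T$. From then on, it is $\mathcal N(b,I)$ with $b=\rho_T\theta_{1:p}$, where $\sqrt{1-L^{-2}}\le\rho_T\le1$. Thus

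$$J(\theta)-J(0)=\frac{e^{-1/2}\gamma^{T+1}}{1-\gamma}\big(\mathbb EF(b+Z)-\mathbb EF(Z)\big).$$

The degree-$l$ Hermite component of the likelihood ratio $e^{\langle b,x\rangle-|b|^2/2}$ has squared norm $|b|^{2l}/l!$. Since $\rho\ge1/2$, Cauchy–Schwarz gives, for $|b|\le1$,

$$|\mathbb E\varphi(b+Z)-\mathbb E\varphi(Z)|\le[\varphi]_\rho\big(e^{|b|^2/\rho}-1\big)^{1/2}\le3|b|\,[\varphi]_\rho .$$

Apply this to $\varphi=F-\kappa\langle u,\cdot\rangle$, and pad $u$ with zeros to length $d$. Properties 1 and 2, together with $\kappa\ge1/4$, yield

$$\big|J(\theta)-J(0)-\Lambda\langle u,\theta\rangle\big|\le\frac{\Lambda|u||\theta|}{40}\quad\text{for }|\theta|\le1,\qquad \Lambda=\frac{\kappa\rho_Te^{-1/2}\gamma^{T+1}}{1-\gamma}\ge c\gamma^T.\tag{10}$$

In particular, $|\nabla J(0)-\Lambda u|\le\Lambda|u|/40$.

**Reduction.** Set $\nu=C_1\epsilon\gamma^{-T}$, with $C_1\ge1$ large enough that $\Lambda|u|\ge4\epsilon$ on $\mathcal G$. Suppose that

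$$\gamma^{-T}\le c_2\delta/\epsilon,\tag{11}$$

where $c_2\le1$ is small enough that $\nu\le c_0$ and $3\nu/(1-\gamma)\le\delta$. The gradient error in (9) is at most $C\epsilon\le\epsilon_Q$, so (A3) holds. Moreover, $\sigma\le CL^T\le C\epsilon^{-1/\alpha}$ and $\nu\ge\epsilon$, so $\lambda\le C_2\ell$ for a constant $C_2$. Lemma 4.2 therefore applies whenever $p\ge C_0C_2\ell$.

On $\mathcal G$, an $\epsilon$-accurate estimate satisfies $|\hat g-\Lambda u|\le(\frac14+\frac1{40})\Lambda|u|$. The vector $v=\hat g/|\hat g|$ then has $\langle v,u\rangle\ge|u|/2$. Apply Lemma 4.2 to the first $p$ coordinates of $v$. It shows that an algorithm with at most

$$c\,\frac{\gamma^{2T}\Delta}{\epsilon^2\ell^2}\tag{12}$$

queries succeeds with probability at most $1/9$ conditionally on $\mathcal G$. Hence it succeeds with probability at most $1/9$ on some admissible instance.

**Choice of $T$ and $p$.** First take $T=1$ and $p=d$. All the requirements hold by the hypotheses of the theorem, and (12) gives

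$$N_0\ge\frac{c\,d}{\epsilon^2\ell^2},\qquad N_1\ge\frac{c}{\epsilon^2\ell^2}.$$

This proves the bound on $N_0$. It also proves the bound on $N_1$ when $D\le C_3\ell^2$, for any fixed constant $C_3$.

Now suppose that $D>C_3\ell^2$, with $C_3$ large. Let $T$ be the largest integer with $L^{2T}\le c_2^{2/\alpha}D$, and let $p=\lfloor\min\{d,m\}/T\rfloor$. Then $1\le T\le C\ell$, condition (11) holds, and $p\ge D/(2T)\ge C_0C_2\ell$. Finally,

$$\Delta=\min\{p,\sigma^2\}\ge cD/\ell,\qquad \gamma^{2T}=(L^{2T})^{-\alpha}\ge D^{-\alpha}.$$

Substituting in (12) gives $N_1\ge cD^{1-\alpha}/(\epsilon^2\ell^3)$, which completes the proof. ∎

### A.4 Proofs of Corollaries 5.1 and 5.2

For Corollary 5.1, take the hard instances of Appendix A.3 with both critic tolerances equal to $1$ and with accuracy $\epsilon'=B\epsilon/\beta$. Multiply the reward by $\beta/B$, and replace the critic by $0$. The reward and the critic no longer depend on $\Phi$, so revealing them gives no information. By Section 3.2, the new Q-function satisfies $|Q|,|\nabla Q|\le\beta$ everywhere. Hence the critic's error bounds hold at every point.

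Accuracy $\epsilon$ on the new instance is equivalent to accuracy $\epsilon'$ on the original one. Since $\log(1/\epsilon')\le\ell$, the lower bounds of Appendix A.3 give the claim.

For Corollary 5.2, use the hard instances unchanged. On $\mathcal G$, inequality (10) gives $I^*\ge\frac{39}{40}\Lambda|u|\ge3\epsilon$. If $\langle\hat\theta,u\rangle<|u|/20$, it also gives

$$J(\hat\theta)-J(0)<\tfrac3{40}\Lambda|u|<I^*/10 .$$

By Lemma 4.2, this happens with probability at least $8/9$ conditionally on $\mathcal G$, and hence on some admissible instance. ∎
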